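\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
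\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Dc}{\Delta^{\mathrm{cen}}}
\newcommand{\Dt}{\Delta^{\mathrm{tube}}}

\allowdisplaybreaks

\begin{document}

\title{The Lifetime of Private Coordination in Robust Multi-Agent Control with Shared Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We consider $N$ agents with linear dynamics, bounded additive disturbances and convex private constraints, who must robustly satisfy $m$ shared linear constraints. The model and the entire disturbance history of each agent are protected by $(\varepsilon,\delta)$ joint differential privacy. We determine the capacity per agent that this requires, up to any fixed tolerance, for every population with bounded loads and a uniform private feasibility margin. The result holds for fixed $m$, $\varepsilon\le1$, large $\varepsilon N$, and $e^{-\sqrt{\varepsilon N}}\le\delta\le N^{-4}$. For durations between a constant and a small multiple of $T_*=\varepsilon^2N^2/\ln(1/\delta)$, the required capacity is that of the best centralized nonlinear controller. For durations above a large multiple of $T_*$, it is the larger of that capacity and the one needed by local tubes with fixed resource shares. Thus a finite coordinated transient followed by decoupled tubes is asymptotically optimal among protocols that stay private forever. Our protocols use a trusted aggregator and have tower-type constants. The converse has polynomial constants and holds even if the shared constraints are imposed only in expectation.
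\end{abstract}

\section{Introduction}\label{sec:intro}

Batteries on a feeder, buildings on a heating network and vehicles at a charging site are dynamically independent but draw on common capacity. Under uncertainty, they can save capacity by compensating for one another's disturbances. Doing so reveals information, since an agent that offsets the disturbances of others learns something about them. It is therefore natural to ask how much capacity must be set aside when the agents insist on privacy.

Receding horizon games are a standard model of such interactions \cite{hall2022,tatarenko2026}. Patra \emph{et al.}~\cite{patra2026} recently posed the problem of satisfying shared constraints under additive disturbances when every agent keeps its dynamics, constraints and costs to itself. In their solution, each agent confines its own disturbance to a tube \cite{mayne2005} and announces the worst-case load that results. A nominal game then steers the tubes to a variational generalized Nash equilibrium (vGNE) of the tightened steady-state problem. Related schemes for cooperative agents appear in \cite{richards2007,darivianakis2024}. The conditions of \cite{patra2026} are sufficient for feasibility, and privacy there means that certain matrices and sets are not transmitted. This leaves open whether adding up individual worst cases is a convenience of the design or something that privacy forces.

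Differential privacy \cite{dwork2006}, in its joint form \cite{kearns2014}, makes the question precise. In control, it has been studied for filtering \cite{leny2014}, constrained optimization \cite{han2017}, linear-quadratic games \cite{chiu2026} and cooperative regulation \cite{ma2026}. The closest results concern resource allocation. Hsu \emph{et al.}~\cite{hsu2016} solved separable convex programs by noisy dual decomposition. Huang and Zhu~\cite{huang2018} determined, up to logarithmic factors, the supply needed for private packing in the worst case, and online allocation was studied in \cite{yang2026}. It is also known that the number of averages of $N$ records that can be released accurately is of order
\begin{equation}\label{eq:Tstar}
 T_*:=\varepsilon^2N^2/\ln(1/\delta)
\end{equation}
in the worst case \cite{bun2014,steinke2016,dagan2022}.

These results do not determine what a given population of dynamical systems can achieve. The lower bounds use specially constructed instances, whereas a controller for a given plant need not release any prescribed statistic. The convex programming results need a bounded list of coupling constraints, whereas robust feedback control has one for every joint disturbance history. In this paper, we answer the question for every population with bounded loads and a uniform private feasibility margin (Assumption~\ref{ass:main}). We measure performance by the \emph{overload}, which is the capacity per agent that must be added to make the shared constraints hold. Let $\Dc$ be the least overload of a centralized nonlinear controller, and let $\Dt$ be that of local tubes with fixed shares. We make three contributions.
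\begin{enumerate}
 \item We construct a private protocol with overload at most $\Dc+\eta$ for a number of steps proportional to $T_*$. A second protocol is private forever and has overload at most $\max\{\Dc,\Dt\}+\eta$, and a variant of it steers the agents to an approximate steady-state vGNE (Theorem~\ref{thm:ach}). Each agent uses only its own record and noisy averages published by a trusted aggregator. Here the tolerance $\eta$ and the number $m$ of shared constraints are fixed, $\varepsilon N$ is large, and
 \begin{equation}\label{eq:regime}
  0<\varepsilon\le1,\qquad e^{-\sqrt{\varepsilon N}}\le\delta\le N^{-4}.
 \end{equation}

 \item We prove a converse for every such population and every $N$, provided that $\varepsilon\le1$ and $\delta\le(\eta/(48N))^3$. No private protocol can beat $\Dt$ by more than $\eta$ for longer than order $T_*+\varepsilon N+1$ steps, even in expectation (Theorem~\ref{thm:conv}).

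 \item We combine the two results (Theorem~\ref{thm:main}). Under the conditions of the first item, the least overload of a private protocol of duration $T$ is within $\eta$ of
 \begin{equation}\label{eq:law}
  \begin{cases}
   \Dc, & H\le T\le cT_*,\\
   \max\{\Dc,\Dt\}, & CT_*\le T\le\infty,
  \end{cases}
 \end{equation}
 where $H$, $c$ and $C$ are independent of $N$, $\varepsilon$, $\delta$ and the state dimensions.
\end{enumerate}
To our knowledge, \eqref{eq:law} is the first instance-wise characterization of the cost of privacy in robust constrained control. Its second line justifies the architecture of \cite{patra2026}, namely a coordinated transient followed by decoupled tubes, provided that the tubes may use nonlinear local feedback. The constant $c$ is extremely small, so the first line describes what is possible rather than a practical design.

\subsubsection*{Notation}
We write $[n]:=\{1,\dots,n\}$, and $\avg{a_i}:=\frac1N\sum_{i=1}^Na_i$ for the average over agents. Vector inequalities are componentwise, and $\one$ is the vector of ones. For a finite set $\cI$, $\cP(\cI)$ is the set of probability vectors on $\cI$. Sums and differences of sets are taken elementwise. The symbol $\xi^{t|s}$ denotes the value at time $t$ of a simulated trajectory launched at time $s$.

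\section{Problem Formulation}\label{sec:problem}

Agent $i\in[N]$ starts at a given state $x_i^0$ and evolves as
\begin{equation}\label{eq:dyn}
 x_i^{t+1}=A_ix_i^t+B_iu_i^t+w_i^t,\qquad w_i^t\in\cW_i .
\end{equation}
Its private constraints are $x_i^t\in\cX_i$ and $u_i^t\in\cU_i$. The dimensions are arbitrary and may differ between agents. Given a capacity $b\in\R^m$ per agent, the (excess) load of agent $i$ is $y_i(x,u):=F_ix+G_iu-b$. With $y_i^t:=y_i(x_i^t,u_i^t)$, the shared constraints read
\begin{equation}\label{eq:shared}
 \avg{y_i^t}\le0 .
\end{equation}
The neighborhood constraints of \cite{patra2026} take this form once their distinct rows are stacked. Our constants depend on $m$, so the case of interest is that of many agents and few resources.

The \emph{data} of an agent consist of its matrices, sets and initial state, together with the cost and local feedback laws introduced below. Its \emph{record} consists of its data and its whole disturbance sequence. A \emph{population} is a list of the data of $N$ agents.

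\begin{definition}[Protocol]\label{def:protocol}
A protocol of duration $T\le\infty$ selects the inputs at each time $t<T$ as a function of the population, all disturbances before time $t$, and, measurably, a random seed. For every disturbance sequence, it must ensure almost surely that $u_i^t\in\cU_i$ and $x_i^{t+1}\in\cX_i$ for all $i$ and $t<T$.

Its \emph{overload} on a population is the least $e\in\R$ such that $\avg{y_i^t}\le e\one$ almost surely, for all $t<T$ and all disturbance sequences. Its \emph{mean overload} is defined in the same way with $\avg{\E y_i^t}$, where the expectation is over the seed.
\end{definition}

Thus \eqref{eq:shared} holds robustly if and only if the overload is nonpositive. The mean overload never exceeds the overload.

\begin{definition}[Privacy \cite{kearns2014}]\label{def:jdp}
A protocol is \emph{private} if, for every agent $j$, any two lists of records that differ only in the record of $j$, and every measurable set $\mathcal O$,
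\begin{equation*}
 \Pb(u_{-j}\in\mathcal O)\le e^{\varepsilon}\,\Pb'(u_{-j}\in\mathcal O)+\delta .
\end{equation*}
Here $u_{-j}$ collects the input sequences of all agents other than $j$, and $\Pb,\Pb'$ are the laws under the two lists.
\end{definition}

\begin{problem}\label{prob:main}
For a given population and duration, determine the least overload of a private protocol.
\end{problem}

All data are required to satisfy the following assumption, in which $\gamma\in(0,1]$ is a public constant.

\begin{assumption}\label{ass:main}
For each agent $i$:
\begin{enumerate}[label=(\roman*)]
 \item $\cX_i$, $\cU_i$ and $\cW_i$ are nonempty, compact and convex,
 \item $\|y_i(x,u)\|_\infty\le1$ on $\cX_i\times\cU_i$, and
 \item there are a set $\cR_i\subseteq\cX_i$ containing $x_i^0$ and a map $\kappa_i:\cR_i\to\cU_i$ such that, for all $x\in\cR_i$,
 \begin{equation*}
  A_ix+B_i\kappa_i(x)+\cW_i+\gamma(\cX_i-\cX_i)\subseteq\cR_i .
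 \end{equation*}
\end{enumerate}
\end{assumption}

Condition (ii) fixes the unit of load. Condition (iii) says that each agent, ignoring the shared constraints, could withstand a slightly larger disturbance. It holds for some $\gamma>0$ whenever a tube controller with a stabilizing linear gain keeps the state and input a positive distance inside $\cX_i$ and $\cU_i$.

Throughout, we fix a tolerance $\eta\in(0,1)$ and set
\begin{equation}\label{eq:param}
 \alpha:=\frac{\eta}{24},\quad H:=\Big\lceil\frac1{\gamma\alpha}\Big\rceil,\quad
 \theta:=\frac1{1+\gamma H},\quad \nu:=\frac{\alpha}{H}.
\end{equation}
Note that $\theta\le\alpha$ and $\nu\le\alpha^2$.

\section{Benchmarks and the Steady-State Game}\label{sec:bench}

The centralized benchmark $\Dc$ is the infimum of the overload over all deterministic protocols of infinite duration, with no privacy requirement. The decentralized benchmark is defined through tubes.

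\begin{definition}[Tube and Share]\label{def:tube}
A nonempty set $\Omega\subseteq\cX_i$ is a \emph{tube} of agent $i$ with \emph{share} $d\in[-1,1]^m$ if every $x\in\Omega$ admits $u\in\cU_i$ with
\begin{equation*}
 y_i(x,u)\le d,\qquad A_ix+B_iu+\cW_i\subseteq\Omega .
\end{equation*}
With $\cD_i$ the set of shares of agent $i$, let
\begin{equation}\label{eq:Dt}
 \Dt:=\min_{d_1\in\cD_1,\dots,d_N\in\cD_N}\ \max_{\ell\in[m]}\ \avg{d_{i,\ell}} .
\end{equation}
\end{definition}

\begin{proposition}\label{prop:D}
Each $\cD_i$ is nonempty, convex and compact.
\end{proposition}

\begin{proof}
The set $\cR_i$ is a tube with share $\one$. A convex combination of two tubes is a tube whose share is the same combination of their shares. Finally, let $\Omega_n$ have share $d_n\to d$, and let $\Omega\neq\emptyset$ be the set of all subsequential limits of sequences $x_n\in\Omega_n$. For such a limit, pass to a further subsequence along which the corresponding inputs converge. The limiting input has load at most $d$, and every successor lies in $\Omega$. Hence $d\in\cD_i$.
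\end{proof}

The value $\Dt$ does not depend on the initial states. If they lie in tubes that attain \eqref{eq:Dt}, then $\Dc\le\Dt$. The gap need not vanish as $N$ grows.

\begin{remark}[Pulsed Loads and Batteries]\label{rem:example}
Let $m=1$, $b=0$, and let all initial states be zero. Half of the agents are uncontrolled loads with state $(p,q)\in[-2,2]^2$, dynamics $p^+=w\in[-1,1]$, $q^+=p$, and load $(p-q)/4$. The others are batteries with $x^+=x+u$, $|x|\le2$, $|u|\le4$ and load $u/4$. Assumption~\ref{ass:main} holds with $\gamma=1/8$. The least share of a pulsed load is $1/2$. That of a battery is $0$, because it cannot discharge at a fixed rate forever. Hence $\Dt=1/4$. With $\bar p,\bar q$ the mean states of the loads, the centralized input $u=\bar q-\bar p$ keeps $x=-\bar q$ and cancels the total load. No controller does better when $w\equiv0$, so $\Dc=0$.
\end{remark}

Self-interested agents also care which tube they receive. Let agent $i$ have a nonempty compact convex set $\cZ_i$ of operating points and a continuous convex cost $l_i:\cZ_i\to[0,1]$. Each $z_i\in\cZ_i$ comes with a tube $\Omega_i(z_i)$ whose share $d_i(z_i)$ is affine in $z_i$. In the steady-state game, agent $i$ solves
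\begin{equation}\label{eq:game}
 \min_{z_i\in\cZ_i}\ l_i(z_i)\quad\text{s.t.}\quad\textstyle\sum_{j=1}^N d_j(z_j)\le0 .
\end{equation}
Since the costs are separable, the vGNEs are the minimizers of $\avg{l_i(z_i)}$ over the joint feasible set. We denote the minimum by $l^*$. Up to the scaling of costs, the game of \cite{patra2026} is the case in which $z_i$ is a nominal steady state and $\Omega_i(z_i)$ is a translate of the minimal robust positively invariant set.

\section{Price-Based Private Protocols}\label{sec:protocols}

We first reduce operation over any duration to runs of length $H$. We then coordinate one such run with a number of published averages that does not depend on $N$.

\subsection{Superposition of Episodes}

The margin in Assumption~\ref{ass:main}(iii) allows an agent to follow a reference that makes small jumps.

\begin{lemma}[Jump Absorption]\label{lem:jump}
Suppose that agent $i$ causally generates a reference $(\xi^t,v^t)\in\cX_i\times\cU_i$ with
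\begin{equation}\label{eq:jump}
 \xi^{t+1}=A_i\xi^t+B_iv^t+w_i^t+r^t/H,\quad r^t\in\cX_i-\cX_i .
\end{equation}
Then system \eqref{eq:dyn}, started at $(1-\theta)\xi^0+\theta x_i^0$, has a causal input that respects the private constraints and gives
\begin{equation*}
 x^t\in(1-\theta)\xi^t+\theta\cX_i,\qquad y_i(x^t,u^t)\le y_i(\xi^t,v^t)+2\alpha\one .
\end{equation*}
\end{lemma}

\begin{proof}
Let $\zeta^0:=x_i^0$ and $\zeta^{t+1}:=A_i\zeta^t+B_i\kappa_i(\zeta^t)+w_i^t-\gamma r^t$. By Assumption~\ref{ass:main}(iii), $\zeta^t\in\cR_i$ for all $t$. Apply
\begin{equation}\label{eq:input}
 u^t:=(1-\theta)v^t+\theta\kappa_i(\zeta^t).
\end{equation}
Since $(1-\theta)/H=\theta\gamma$, the jumps cancel, and $x^t=(1-\theta)\xi^t+\theta\zeta^t$ by induction. The private constraints follow from convexity. The load bound holds because $y_i$ is affine, $\|y_i\|_\infty\le1$ and $\theta\le\alpha$.
\end{proof}

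An \emph{episode} is a causally generated trajectory of \eqref{eq:dyn} with $H$ inputs and $H+1$ states that respects the private constraints. Suppose that at every time $s\ge0$ an agent launches a simulated episode $(\xi^{t|s},v^{t|s})$ from the same state $\xi^{s|s}=\bar x$, driven by its true disturbances. For $s<0$, let episode $s$ mean episode $0$. As in averaging fixed horizon control \cite{lin2012}, define
\begin{equation}\label{eq:stagger}
 (\xi^t,v^t):=\frac1H\sum_{s=t-H+1}^{t}(\xi^{t|s},v^{t|s}).
\end{equation}
Then $\xi^0=\bar x$, and \eqref{eq:jump} holds with $r^t=\bar x-\xi^{t+1|t-H+1}$.

Let $\Pi_i$ be the set of \emph{local episode policies} of agent $i$. Such a policy consists of an initial state in $\cX_i$ and maps $\cW_i^k\to\cU_i$, $k=0,\dots,H-1$, that produce an episode for every disturbance string. We write $y_i^k(\pi,\omega)$ for the load at step $k$ under $\pi\in\Pi_i$ and $\omega\in\cW_i^H$.

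\begin{corollary}\label{cor:finite}
\begin{enumerate}[label=(\roman*)]
 \item Every protocol of duration at least $H$ has mean overload at least $\Dc-2\alpha$.
 \item If $\pi\in\Pi_i$ satisfies $y_i^k(\pi,\omega)\le d$ for all $k$ and $\omega$, then agent $i$ has a share that is at most $d+2\alpha\one$.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $e$ be the mean overload. By linearity and convexity, averaging the inputs over the seed gives a deterministic protocol with overload $e$. Use its first $H$ steps to generate joint episodes from $x^0$. Then \eqref{eq:stagger} and Lemma~\ref{lem:jump} give a deterministic protocol of infinite duration with overload at most $e+2\alpha$.

(ii) Generate all episodes with $\pi$ and apply \eqref{eq:stagger} and Lemma~\ref{lem:jump}. The set of states reached, over all times and disturbances, is a tube. Its share is $d+2\alpha\one$, truncated at $\one$.
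\end{proof}

\subsection{Private Dual Decomposition}

Our protocols communicate only through a trusted aggregator. In one \emph{query}, every agent computes a number in $[-1,1]$ from its own record and the earlier publications. The aggregator then publishes a noisy version of the average.

We use the following result of Dagan and Kur \cite[Thm.~1.1]{dagan2022}. Let $\varepsilon\in(0,1]$ and $\exp(-Q/(\log^2Q\,\log^4\log Q))\le\delta\le1/2$. Then $Q$ adaptively chosen queries, each of which changes by at most $\sigma$ when one record changes, can be answered with $(\varepsilon,\delta)$ differential privacy and with all errors at most $C_0\sigma\sqrt{Q\ln(1/\delta)}/\varepsilon$ with probability one. Here $C_0$ is an absolute constant.

\begin{lemma}[Query Budget]\label{lem:budget}
There are an absolute constant $c_0>0$ and a number $N_1(\nu)$ with the following property. If \eqref{eq:regime} holds and $\varepsilon N\ge N_1$, the aggregator can answer up to $c_0\nu^2T_*$ queries with values in a finite subset of $[-1,1]$ and errors at most $\nu$. Any protocol in which each agent's inputs depend only on its own record and these answers is private.
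\end{lemma}

\begin{proof}
Take $\sigma=2/N$, $c_0=1/(16C_0^2)$ and $Q=\lfloor c_0\nu^2T_*\rfloor$. By \eqref{eq:regime}, $T_*\ge(\varepsilon N)^{3/2}$ and $\ln(1/\delta)\le T_*^{1/3}$. Hence the condition on $\delta$ holds for large $\varepsilon N$, and the errors are at most $\nu/2$. Rounding to multiples of $\nu$ and clipping to $[-1,1]$ leaves errors at most $\nu$. When the records of the agents other than $j$ are fixed, $u_{-j}$ is a function of the answers, which gives Definition~\ref{def:jdp}. This last step is the billboard argument; see \cite{hsu2016}.
\end{proof}

The next lemma is the method of \cite{hsu2016,huang2018} with bounded noise.

\begin{lemma}[Noisy Price Iteration]\label{lem:solver}
Let $\cI$ be a finite set. Suppose that agent $i$ knows a nonempty compact convex set $\cS_i$ and convex lower semicontinuous functions $g_i^r:\cS_i\to[-1,1]$, $r\in\cI$. Let $J:=1+\lceil2\nu^{-2}\ln|\cI|\rceil$. With $J|\cI|$ queries answered as in Lemma~\ref{lem:budget}, the agents obtain $z_i\in\cS_i$ such that
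\begin{equation}\label{eq:solver}
 \max_{r\in\cI}\avg{g_i^r(z_i)}\le\sup_{p\in\cP(\cI)}\Big\langle\min_{z\in\cS_i}\sum_{r}p_rg_i^r(z)\Big\rangle+3\nu .
\end{equation}
\end{lemma}

\begin{proof}
In round $n\in[J]$, given a public price $p^n\in\cP(\cI)$, agent $i$ picks a minimizer $z_i^n$ of $\sum_rp_r^ng_i^r$. The aggregator publishes estimates $\hat g_r^n$ of $\avg{g_i^r(z_i^n)}$. The prices are updated by exponential weights. For any gains in $[-1,1]$ and every $r$, this guarantees \cite[Thm.~2.2]{cesa2006}
\begin{equation*}
 \frac1J\sum_n\hat g_r^n\le\frac1J\sum_n(p^n)^\top\hat g^n+\sqrt{\frac{2\ln|\cI|}{J}} .
\end{equation*}
The last term is at most $\nu$. Let $z_i:=\frac1J\sum_nz_i^n$. By convexity, $\avg{g_i^r(z_i)}$ exceeds the left-hand side by at most $\nu$. Each $(p^n)^\top\hat g^n$ exceeds the supremum in \eqref{eq:solver} by at most $\nu$.
\end{proof}

\subsection{Price Trees}

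To coordinate an episode, the agents must keep the future feasible for every joint disturbance without knowing one another's models. We encode this requirement by finitely many separable constraints, indexed by trees of prices. Price decompositions of value functions are familiar in stochastic control \cite{carpentier2020}. Here the trees are not attached to any disturbance scenarios, so a single public list serves all populations.

Let $\cC_i$ be the union of all tubes of agent $i$, that is, its maximal robust control invariant set. It contains $x_i^0$. It is compact and convex, because its closed convex hull is again a tube with share $\one$. For $x\in\cC_i$, let
\begin{equation*}
 \cU_i(x):=\{u\in\cU_i: A_ix+B_iu+\cW_i\subseteq\cC_i\}.
\end{equation*}
These sets are nonempty, and their graph is compact and convex.

\begin{definition}[Price Trees and Quotes]\label{def:tree}
Let $\cT_0:=\emptyset$. For $k\in[H]$, let $\cI_k$ be the disjoint union of $[m]$ and $\cT_{k-1}$, and let $\cT_k\subseteq\cP(\cI_k)$ be a finite $\nu$-net in the $\ell_1$ norm. The \emph{quote} of agent $i$ at $x\in\cC_i$ for the tree $\tau\in\cT_k$ is
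\begin{equation}\label{eq:quote}
 h_i^\tau(x):=\min_{u\in\cU_i(x)}\sum_{r\in\cI_k}\tau_r\,g_i^r(x,u),
\end{equation}
where
\begin{equation*}
 g_i^r(x,u):=
 \begin{cases}
  y_{i,r}(x,u), & r\in[m],\\
  \sup\limits_{w\in\cW_i}h_i^r(A_ix+B_iu+w), & r\in\cT_{k-1}.
 \end{cases}
\end{equation*}
\end{definition}

By induction on $k$, all these functions are convex and lower semicontinuous, with values in $[-1,1]$. Indeed, these properties are preserved by suprema and by partial minimization over a compact convex set. Agent $i$ evaluates them from its own data.

A \emph{coordinated episode} starts at $x^0$. When $k$ steps remain and the joint state is $x$, the agents choose their inputs by Lemma~\ref{lem:solver}, with $\cI=\cI_k$, $\cS_i=\cU_i(x_i)$ and the functions $g_i^r(x_i,\cdot)$. The number $K$ of queries in one episode depends only on $(m,\gamma,\eta)$.

\begin{proposition}[Coordinated Episode]\label{prop:episode}
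For every disturbance realization, a coordinated episode respects the private constraints, and its average load is at most $(\Dc+4\alpha)\one$ at every step.
\end{proposition}

\begin{proof}
The state of agent $i$ stays in $\cC_i$ by construction. Define $\Phi_k(x):=\max_{\tau\in\cT_k}\avg{h_i^\tau(x_i)}$, and let $x^+$ be the joint successor of $x$ under $(u,w)$. The joint disturbance ranges over the product of the sets $\cW_i$, so a supremum over it can be taken agent by agent. Thus, for $k\ge2$,
\begin{equation}\label{eq:commute}
 \sup_{w}\Phi_{k-1}(x^+)=\max_{r\in\cT_{k-1}}\avg{g_i^r(x_i,u_i)} .
\end{equation}

\smallskip\noindent
\emph{Step 1 (Initial bound).}
Take a deterministic protocol of infinite duration with overload $e$, and let $\mathcal E$ be the set of joint states that it can reach. Every $x\in\mathcal E$ admits an input $u$ with $\avg{y_i(x_i,u_i)}\le e\one$ and all successors in $\mathcal E$. In particular, the projections of $\mathcal E$ are tubes, so $x_i\in\cC_i$ and $u_i\in\cU_i(x_i)$.

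We show by induction that $\Phi_k\le e$ on $\mathcal E$. For the above input, $\avg{g_i^r(x_i,u_i)}\le e$ for $r\in[m]$. The same holds for $r\in\cT_{k-1}$, by \eqref{eq:commute} and the induction hypothesis. Inserting $u_i$ in \eqref{eq:quote} gives $\Phi_k(x)\le e$. Hence $\Phi_H(x^0)\le\Dc$.

\smallskip\noindent
\emph{Step 2 (Propagation).}
Replacing $p$ by a nearest point of $\cT_k$ changes each minimum in \eqref{eq:solver} by at most $\nu$. The input chosen with $k$ steps remaining therefore satisfies
\begin{equation*}
 \max_{r\in\cI_k}\avg{g_i^r(x_i,u_i)}\le\Phi_k(x)+4\nu .
\end{equation*}
The indices $r\in[m]$ bound the current average load. By \eqref{eq:commute}, the other indices give $\Phi_{k-1}(x^+)\le\Phi_k(x)+4\nu$ for every disturbance. The total loss over the episode is at most $4H\nu=4\alpha$.
\end{proof}

\subsection{Closed-Loop Protocols}

Algorithm~\ref{alg:main} has two modes. The finite mode launches a coordinated episode at every step. The perpetual mode launches only one, and gradually moves its weight onto a tube.

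\begin{algorithm}[t]
\caption{Private Robust Coordination}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Finite mode (at each time $t<T$):}
\STATE Launch a simulated coordinated episode from $x^0$.
\STATE Compute the inputs of all running episodes, which are driven by the true disturbances.
\STATE Form the reference \eqref{eq:stagger} and apply \eqref{eq:input}.
\STATE \textbf{Perpetual mode:}
\STATE Select one tube per agent by rule (A) or rule (B).
\STATE Simulate one coordinated episode from time $0$, and a trajectory in each tube, using the true disturbances.
\STATE At each time $t$, form the reference \eqref{eq:handover} and apply \eqref{eq:input}.
\end{algorithmic}
\end{algorithm}

The tubes are selected by one call to Lemma~\ref{lem:solver}, in either of the following ways.
\begin{enumerate}[label=(\Alph*)]
 \item \emph{Least capacity.} Use $\cS_i=\cD_i$ and $g_i^\ell(d)=d_\ell$ for $\ell\in[m]$. Each agent takes a tube with the resulting share.
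 \item \emph{Equilibrium.} Use $\cS_i=\cZ_i$, $g_i^0=\alpha l_i/2$, and $g_i^\ell=(d_{i,\ell}+\alpha l_i)/2$ for $\ell\in[m]$. Each agent takes $\Omega_i(z_i)$.
\end{enumerate}
Let $(\chi^t,\tilde v^t)$ be a simulated trajectory that starts anywhere in the selected tube and uses the inputs of Definition~\ref{def:tube}. The reference of the perpetual mode is
\begin{equation}\label{eq:handover}
 (\xi^t,v^t):=\Big(1-\frac tH\Big)(\xi^{t|0},v^{t|0})+\frac tH(\chi^t,\tilde v^t)
\end{equation}
for $t<H$, and $(\chi^t,\tilde v^t)$ afterwards. It satisfies \eqref{eq:jump} with $r^t=\chi^{t+1}-\xi^{t+1|0}$ for $t<H$ and $r^t=0$ otherwise. No query is made from time $H$ on.

\begin{theorem}[Achievability]\label{thm:ach}
There are $c>0$ and $N_0$, depending only on $(m,\gamma,\eta)$, such that the following hold under Assumption~\ref{ass:main} and \eqref{eq:regime} whenever $\varepsilon N\ge N_0$.
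\begin{enumerate}[label=(\roman*)]
 \item \emph{(Finite duration.)} For $T\le cT_*$, the finite mode is private and has overload at most $\Dc+\eta$.
 \item \emph{(Infinite duration.)} The perpetual mode is private for $T=\infty$ under either rule. With rule (A), its overload is at most $\max\{\Dc,\Dt\}+\eta$.
 \item \emph{(Equilibrium.)} If the game \eqref{eq:game} is feasible, rule (B) gives overload at most $\max\{\Dc,0\}+\eta$. Moreover, $\avg{l_i(z_i)}\le l^*+\eta$ and
 \begin{equation*}
  \dist\big(x_i^t,\Omega_i(z_i)\big)\le\eta\diam\cX_i\quad\text{for all }t\ge H .
 \end{equation*}
 If, in addition, the costs are $\mu$-strongly convex and the vGNE $z^*$ has a multiplier $\lambda^*$, then $\avg{\|z_i-z_i^*\|^2}\le\eta(1+\|\lambda^*\|_1)/\mu$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both modes the reference of agent $i$ starts at $x_i^0$, so Lemma~\ref{lem:jump} applies from the true initial state.

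\smallskip\noindent
\emph{(i) Finite duration.}
At most $KT$ queries are made, so Lemma~\ref{lem:budget} applies with $c:=c_0\nu^2/K$. By Proposition~\ref{prop:episode} and \eqref{eq:stagger}, the average load of the references is at most $(\Dc+4\alpha)\one$. Lemma~\ref{lem:jump} adds at most $2\alpha$.

\smallskip\noindent
\emph{(ii) Infinite duration.}
The total number of queries depends only on $(m,\gamma,\eta)$. Since $T_*\ge(\varepsilon N)^{3/2}$, it is within the budget when $N_0$ is large. Under rule (A), the supremum in \eqref{eq:solver} is at most $\Dt$, as is seen by inserting minimizers of \eqref{eq:Dt}. The selected shares thus have average at most $(\Dt+3\nu)\one$. All agents use the same weights in \eqref{eq:handover}. Hence the overload is at most $\max\{\Dc+4\alpha,\Dt+3\nu\}+2\alpha$.

\smallskip\noindent
\emph{(iii) Equilibrium.}
Inserting a vGNE bounds the supremum in \eqref{eq:solver} by $\alpha l^*/2$. Since $\nu\le\alpha^2$ and $0\le l_i\le1$, the indices $0$ and $\ell\in[m]$ give
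\begin{equation}\label{eq:approxgne}
 \avg{l_i(z_i)}\le l^*+6\alpha,\qquad\avg{d_i(z_i)}\le(\alpha+6\nu)\one\le2\alpha\one .
\end{equation}
The overload bound follows as in (ii). For $t\ge H$, Lemma~\ref{lem:jump} gives $x_i^t\in(1-\theta)\Omega_i(z_i)+\theta\cX_i$, which yields the distance bound. Finally, $z_i^*$ minimizes the strongly convex function $l_i+(\lambda^*)^\top d_i$ over $\cZ_i$, and these minima have average $l^*$. By \eqref{eq:approxgne}, $\frac\mu2\avg{\|z_i-z_i^*\|^2}\le6\alpha+2\alpha\|\lambda^*\|_1$.
\end{proof}

In particular, in (i) and (ii) the shared constraints hold exactly, for every disturbance, whenever the relevant benchmarks are at most $-\eta$.

\begin{remark}[Size of the Constants]\label{rem:const}
The nets can be chosen with $|\cT_k|\le(3/\nu)^{|\cI_k|}$. Our bounds on $K$, $1/c$ and $N_0$ are therefore towers of exponentials of height $O(H)$, and we make no claim of computational efficiency. The coordinated episode is the only source of this growth. If the first $H$ steps are exempt from \eqref{eq:shared}, the perpetual mode can generate its episode with $\kappa_i$ instead. It then needs only $O(m\nu^{-2}\ln(m+1))$ queries in total.
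\end{remark}

\section{Converse and Lifetime Analysis}\label{sec:converse}

We now show that no private protocol improves on tubes for much longer than $T_*$. The idea is that every agent has a random disturbance pattern that forces a high load at a moment it cannot anticipate. We secretly align these moments across the population. To avoid the resulting peak, the agents must be warned by one another's data, and privacy limits how often this can happen.

\subsection{A Certificate for the Tube Value}

\begin{lemma}[Peak Certificate]\label{lem:cert}
Let $m':=\lceil m/\alpha\rceil$. There are rows $\ell_1,\dots,\ell_{m'}\in[m]$, finitely supported laws $\mu_i(\cdot\mid r)$ on $\cW_i^H\times\{0,\dots,H-1\}$ for $r\in[m']$, and numbers $\psi_i\in[-1,1]$ such that
\begin{equation}\label{eq:psi}
 \avg{\psi_i}\ge\Dt-4\alpha
\end{equation}
and the following holds. If $r$ is uniform on $[m']$ and $(\omega,k)\sim\mu_i(\cdot\mid r)$, then
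\begin{equation}\label{eq:cert}
 \E\,y_{i,\ell_r}^k(\pi,\omega)\ge\psi_i\qquad\text{for all }\pi\in\Pi_i .
\end{equation}
\end{lemma}

\begin{proof}
The set $\Pi_i$ is nonempty and convex. It is compact in the topology of pointwise convergence, as a closed subset of a product of compact sets. Each load $y_i^k(\pi,\omega)$ is continuous and affine in $\pi$.

By Corollary~\ref{cor:finite}(ii), every $(\pi_i)\in\prod_i\Pi_i$ satisfies
\begin{align*}
 \Dt-2\alpha&\le\max_\ell\Big\langle\sup_{\omega_i,k_i}y_{i,\ell}^{k_i}(\pi_i,\omega_i)\Big\rangle\\
 &=\sup_\mu\ \E_\mu\avg{y_{i,\ell}^{k_i}(\pi_i,\omega_i)},
\end{align*}
where $\mu$ ranges over the finitely supported laws of $(\ell,(\omega_i,k_i)_{i\in[N]})$. Kneser's minimax theorem \cite{kneser1952} states that minimum and supremum can be exchanged for a biaffine function on a product of convex sets, if the minimizing variable ranges over a compact set and the function is continuous in it. Hence a single $\mu$ makes the expectation at least $\Dt-3\alpha$ for all $(\pi_i)$.

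Round the marginal of $\ell$ to multiples of $1/m'$ without enlarging its support, and keep the conditional laws. The marginal moves by at most $m/m'\le\alpha$ in the $\ell_1$ norm, so the expectation drops by at most $\alpha$. The new marginal is the law of $\ell_r$ for a suitable list of rows. Let $\mu_i(\cdot\mid r)$ be the law of $(\omega_i,k_i)$ given $\ell=\ell_r$, and let $\psi_i$ be the minimum over $\Pi_i$ of the left-hand side of \eqref{eq:cert}. The policies can be minimized separately, which gives \eqref{eq:psi}.
\end{proof}

\subsection{A Fingerprinting Inequality}

The next lemma is a form of the fingerprinting argument of \cite{tardos2008,bun2014}. We prove it because we need a version with no accuracy hypothesis. For a binary matrix $a$, let $a^{\beta\to0}$ and $a^{\beta\to1}$ be obtained by overwriting column $\beta$ with zeros and with ones.

\begin{lemma}[Fingerprinting]\label{lem:fp}
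For every integer $\Gamma\ge1$, there is a law $P$ on $\{0,1\}^\Gamma$, depending only on $\Gamma$ and $\alpha$, with the following property. Let $Y:\{0,1\}^{\Gamma\times n}\to[-1,1]^n$ be a randomized map that is $(\varepsilon',\delta')$ differentially private with respect to changing one row. If the columns of $a$ are independent with law $P$, then
\begin{multline}\label{eq:fp}
 \sum_{\beta=1}^n\E\big[Y_\beta(a^{\beta\to0})-Y_\beta(a^{\beta\to1})\big]\\
 \le8\alpha n+\frac{4\Gamma^2}{\alpha}\,(1+\varepsilon'+n\delta').
\end{multline}
\end{lemma}

\begin{proof}
Let $s:=\alpha/\Gamma$ and $\phi_0:=\arcsin\sqrt s<\pi/4$. To generate column $\beta$, draw $\phi_\beta$ uniformly from $[\phi_0,\pi/2-\phi_0]$ and set $q_\beta:=\sin^2\phi_\beta$. Then draw the entries $a_{g\beta}$ independently with mean $q_\beta$. Define
\begin{equation*}
 z_{g\beta}:=\frac{q_\beta-a_{g\beta}}{\sqrt{q_\beta(1-q_\beta)}},\qquad Z_g:=\sum_\beta Y_\beta(a)\,z_{g\beta}.
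\end{equation*}
Given $(q_\beta)$, the $z_{g\beta}$ are independent, with mean zero, variance one and $|z_{g\beta}|\le s^{-1/2}$.

\smallskip\noindent
\emph{Step 1 (Correlation).}
The function $f_\beta(q):=\E[Y_\beta(a)\mid q_\beta=q]$ is a polynomial, and the $\beta$-th term in \eqref{eq:fp} is $f_\beta(0)-f_\beta(1)$. Differentiating the Bernoulli probabilities gives
\begin{equation*}
 \frac{d}{d\phi}f_\beta(\sin^2\phi)=-2\,\E\Big[Y_\beta(a)\sum_gz_{g\beta}\,\Big|\,\phi_\beta=\phi\Big].
\end{equation*}
A column with mean $s$ is nonzero with probability at most $\Gamma s=\alpha$. Thus $|f_\beta(0)-f_\beta(s)|\le2\alpha$, and likewise $|f_\beta(1)-f_\beta(1-s)|\le2\alpha$. Integrating over $\phi$ and summing over $\beta$, we bound the left-hand side of \eqref{eq:fp} by
\begin{equation}\label{eq:fp1}
 4\alpha n+(\pi-4\phi_0)\sum_g\E Z_g .
\end{equation}

\smallskip\noindent
\emph{Step 2 (Privacy).}
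Define $Z_g'$ like $Z_g$, but evaluate $Y$ on the matrix whose row $g$ is set to zero. Given $(q_\beta)$, this output is independent of $(z_{g\beta})_\beta$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\E e^{sZ_g'}\le e^{s^2n}$. Apply privacy for each fixed $a$ and $(q_\beta)$, and then Markov's inequality. For all $r\ge0$, this gives
\begin{equation*}
 \Pb(Z_g>r)\le\min\{1,e^{\varepsilon'+s^2n-sr}\}+\delta' .
\end{equation*}
Since $Z_g\le n/s$, integration over $r\in[0,n/s]$ yields
\begin{equation*}
 \E Z_g\le sn+(1+\varepsilon'+n\delta')/s .
\end{equation*}
Substituting in \eqref{eq:fp1} and using $\pi<4$ proves \eqref{eq:fp}.
\end{proof}

\subsection{Necessity of the Tube Capacity}

\begin{theorem}[Converse]\label{thm:conv}
There is an absolute constant $C_1$ such that the following holds. Let Assumption~\ref{ass:main} hold, and let $\varepsilon\in(0,1]$ and $0<\delta\le(\eta/(48N))^3$. Consider a private protocol and any window of at least
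\begin{equation}\label{eq:window}
 C_1\,m\,\gamma^{-2}\eta^{-8}\,(T_*+\varepsilon N+1)
\end{equation}
consecutive steps within its duration. Then there are a disturbance sequence, a time $t$ in the window and a row $\ell$ with
\begin{equation*}
 \avg{\E y_{i,\ell}^t}\ge\Dt-\eta .
\end{equation*}
\end{theorem}

\begin{proof}
We construct a finitely supported random disturbance sequence that is independent of the seed.

\smallskip\noindent
\emph{Step 1 (Groups).}
Following \cite{steinke2016}, we group the agents to obtain the factor $\Lambda:=\ln(1/\delta)$. Note that $\Lambda\ge3$. Let $D:=\min\{N,\lfloor\Lambda/(3\varepsilon)\rfloor\}$, and split the agents into $\Gamma:=\lceil N/D\rceil\le2N/D$ groups of size at most $D$. Let $g(i)$ be the group of agent $i$.

Apply Definition~\ref{def:jdp} at most $D$ times. It follows that the inputs of agent $i$ are $(\varepsilon',\delta')$ differentially private with respect to changing the disturbances of at most $D$ \emph{other} agents, where
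\begin{equation*}
 \varepsilon':=D\varepsilon\le\Lambda/3,\qquad\delta':=De^{D\varepsilon}\delta\le D\delta^{2/3}.
\end{equation*}
We claim that
\begin{equation}\label{eq:groups}
 \Gamma^2\delta'\le\alpha^2,\qquad\Gamma^2(1+\varepsilon')\le96\,T_*+\varepsilon N+1 .
\end{equation}
The first bound follows from $\delta^{2/3}\le\alpha^2/(4N^2)$. For the second, if $D=N$ then $\Gamma=1$ and $\varepsilon'=\varepsilon N$. Otherwise $D\ge\Lambda/(6\varepsilon)$, so that $\Gamma\le12\varepsilon N/\Lambda$, while $1+\varepsilon'\le2\Lambda/3$.

\smallskip\noindent
\emph{Step 2 (Blocks and labels).}
Let $M:=\lceil H/\alpha\rceil$. A \emph{label} is a pair $(p,r)\in\{H,\dots,H+M-1\}\times[m']$. Set
\begin{equation*}
 \rho:=\frac{\alpha}{Mm'},\qquad L:=\Big\lceil\frac{\Gamma^2(1+\varepsilon')}{\rho\,\alpha^2}\Big\rceil .
\end{equation*}
We have $M=O(\gamma^{-1}\alpha^{-2})$ and $m'=O(m/\alpha)$. By \eqref{eq:groups}, if $C_1$ is large enough, the window contains $L$ disjoint blocks of $M+2H$ consecutive steps. We number the steps of each block from zero.

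A \emph{segment} of agent $i$ for the label $(p,r)$ is a disturbance string for one block, generated as follows. Draw $(\omega,k)\sim\mu_i(\cdot\mid r)$ from Lemma~\ref{lem:cert}, and place $\omega$ on the $H$ steps that start at $\sigma:=p-k$. Fill the other steps with a fixed point of $\cW_i$. This point is also used outside the blocks.

For each block $\beta\in[L]$, draw the following independently:
\begin{itemize}
 \item a uniform common label $c_\beta$, and a column $(a_{g\beta})_{g\in[\Gamma]}$ with the law $P$ of Lemma~\ref{lem:fp};
 \item for each agent $i$, a uniform label $c_{i\beta}$, a flag $f_{i\beta}\in\{0,1\}$ with mean $\alpha$, and one segment for every label.
\end{itemize}
In block $\beta$, agent $i$ receives its segment for $c_\beta$ if $f_{i\beta}=0$ and $a_{g(i)\beta}=1$. Otherwise it receives its segment for $c_{i\beta}$.

For $c_\beta=(p,r)$, let $Y_{i\beta}$ be row $\ell_r$ of the load of agent $i$ at step $p$ of block $\beta$. Let $Y_{i\beta}^0$ and $Y_{i\beta}^1$ be the same quantity when $a$ is replaced by $a^{\beta\to0}$ and $a^{\beta\to1}$. Finally, define the event
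\begin{equation*}
 E_{i\beta}:=\{f_{i\beta}=1,\ c_{i\beta}=c_\beta\},\qquad\Pb(E_{i\beta})=\rho .
\end{equation*}

\smallskip\noindent
\emph{Step 3 (Warnings are rare).}
Fix $i$, and consider the $n$ blocks in which $E_{i\beta}$ occurs. Condition on everything except the seed and the columns of $a$ in these blocks. These columns remain independent with law $P$. The disturbances of agent $i$ do not depend on them, because its flag equals one in these blocks. Changing one row of this submatrix thus changes the disturbances of at most $D$ agents, all different from $i$. Moreover, the loads $Y_{i\beta}$ are now fixed functions of the inputs of agent $i$.

Lemma~\ref{lem:fp} therefore applies to the submatrix. Take expectations in \eqref{eq:fp}, and use $\E n=\rho L$, \eqref{eq:groups} and the choice of $L$. After division by $\rho L$, we obtain
\begin{equation}\label{eq:gap}
 \frac1L\sum_{\beta=1}^L\E\big[Y_{i\beta}^0-Y_{i\beta}^1\mid E_{i\beta}\big]\le16\alpha .
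\end{equation}

\smallskip\noindent
\emph{Step 4 (An unwarned agent has a high load).}
Consider $a^{\beta\to0}$, so that every agent uses its own label in block $\beta$. Given $E_{i\beta}$, the label $c_{i\beta}=c_\beta=(p,r)$ is uniform. This label and the pair $(\omega,k)$ of the corresponding segment are independent of all disturbances other than those of agent $i$ in block $\beta$. Condition on these other disturbances.

Given $(r,\omega,k)$, the start $\sigma=p-k$ is uniform on $M$ consecutive integers that include $\{H,\dots,M\}$. Hence $\sigma$ falls outside $\{H,\dots,M\}$ with probability $(H-1)/M\le\alpha$. Conditioning on any value of $\sigma$ inside this set leaves the law of $(r,\omega,k)$ unchanged.

Fix such a value. Average the states and inputs of agent $i$ over the seed, and regard them, from step $\sigma$ on, as functions of the inserted string $\omega\in\cW_i^H$. By causality, the averaged state at step $\sigma$ does not depend on $\omega$, and each averaged input depends only on earlier entries of $\omega$. By linearity and convexity, the averages satisfy the dynamics and the private constraints. They thus define a policy in $\Pi_i$, and $Y_{i\beta}^0$ is read at step $k$ of its episode. By \eqref{eq:cert} and $|Y_{i\beta}^0|\le1$,
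\begin{equation}\label{eq:low}
 \E\big[Y_{i\beta}^0\mid E_{i\beta}\big]\ge\psi_i-2\alpha .
\end{equation}

\smallskip\noindent
\emph{Step 5 (Aligned peaks).}
Consider $a^{\beta\to1}$. The joint law of $c_\beta$ and all disturbances is the same given $E_{i\beta}$ as given $f_{i\beta}=0$. Indeed, in both cases $c_\beta$ is uniform, agent $i$ receives its segment for $c_\beta$, and the remaining variables are unaffected. Therefore
\begin{equation}\label{eq:up}
 \E\big[Y_{i\beta}^1\mid E_{i\beta}\big]=\E\big[Y_{i\beta}^1\mid f_{i\beta}=0\big]\le\E Y_{i\beta}^1+2\alpha .
\end{equation}
Combine \eqref{eq:gap}--\eqref{eq:up}, average over $i$, and use \eqref{eq:psi}. This gives
\begin{equation*}
 \frac1L\sum_{\beta=1}^L\E\avg{Y_{i\beta}^1}\ge\avg{\psi_i}-20\alpha\ge\Dt-\eta .
\end{equation*}
For each $\beta$, the variables $Y_{i\beta}^1$, $i\in[N]$, refer to the same disturbance sequence, time and row. This triple is finitely supported and independent of the seed. Hence, for some $\beta$, one of its values has the claimed property.
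\end{proof}

\begin{remark}[Scope of the Converse]\label{rem:scope}
The proof changes only disturbance sequences, and it observes one agent at a time. It thus also covers protocols that are designed for one publicly known population and use a trusted center with unlimited communication. Allowing occasional violations helps little. If \eqref{eq:shared} fails with probability at most $p$ at each step for every disturbance sequence, then the mean overload is at most $p$, and so $\Dt\le p+\eta$. On the other hand, the proof needs disturbances that may be correlated across agents, and it needs entire histories to be protected. It says nothing about independent stochastic disturbances, or about notions of privacy that protect only the model or a single time step.
\end{remark}

We can now answer Problem~\ref{prob:main}.

\begin{theorem}[Lifetime of Private Coordination]\label{thm:main}
There are positive constants $c$, $C$ and $N_0$, depending only on $(m,\gamma,\eta)$, such that the following holds. Let \eqref{eq:regime} hold with $\varepsilon N\ge N_0$. For any population satisfying Assumption~\ref{ass:main}, let $\Delta(T)$ be the infimum of the overload over private protocols of duration $T$. Then:
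\begin{enumerate}[label=(\roman*)]
 \item for $H\le T\le cT_*$,
 \begin{equation*}
  |\Delta(T)-\Dc|\le\eta ;
 \end{equation*}
 \item for $CT_*\le T\le\infty$,
 \begin{equation*}
  \big|\Delta(T)-\max\{\Dc,\Dt\}\big|\le\eta .
 \end{equation*}
\end{enumerate}
The same statements hold for the mean overload.
\end{theorem}

\begin{proof}
The upper bounds are Theorem~\ref{thm:ach}(i) and (ii). Corollary~\ref{cor:finite}(i) bounds the mean overload below by $\Dc-\eta$ whenever $T\ge H$.

Enlarge $N_0$ so that $N_0\ge(48/\eta)^3$. Since $N\ge\varepsilon N\ge N_0$, we have $\delta\le N^{-4}\le(\eta/(48N))^3$. Also, $\varepsilon N+1\le2T_*$ because $T_*\ge(\varepsilon N)^{3/2}$. With $C:=\max\{H,3C_1m\gamma^{-2}\eta^{-8}\}$, every duration $T\ge CT_*$ is at least $H$ and at least \eqref{eq:window}. Theorem~\ref{thm:conv} then bounds the mean overload below by $\Dt-\eta$. The result follows because the mean overload never exceeds the overload.
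\end{proof}

For the population of Remark~\ref{rem:example}, in the regime of Theorem~\ref{thm:main}, the batteries can privately cancel almost the entire peak for order $T_*$ steps. Over a sufficiently larger multiple of $T_*$, no private protocol lowers the worst-case peak per agent by more than $\eta$ compared with leaving the batteries idle.

\section{Conclusion}\label{sec:conclusion}

We characterized the capacity that joint differential privacy requires in robust control with shared constraints. The result covers large populations with a fixed number of resources, bounded loads and a private feasibility margin, in the regime \eqref{eq:regime}. Up to a time of order $\varepsilon^2N^2/\ln(1/\delta)$, noisy averages of quotes for price trees recover the centralized optimum to any fixed tolerance. Beyond that order of time, every private protocol must also provide the capacity needed by local tubes with fixed shares. A finite coordinated transient followed by such tubes attains this bound.

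Several questions remain open. The constants $c$ and $C$ are far apart, and the overload between the two thresholds is not determined here. It would be useful to identify classes of agents for which the price trees can be replaced by a small family of queries. Protocols without a trusted aggregator, and sparse networks in which the number of shared constraints grows with $N$, also call for further study.

\end{document}
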